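# The Optimal Cost of Exact Subsampling for Bayesian Regression in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Scalable Metropolis–Hastings (SMH) with second-order control variates preserves the posterior exactly and reads $O(1/\sqrt n)$ of the $n$ data points per step. For regression on $d$ standardised covariates, the hidden factor is $d^3$. We determine how far it can be reduced. With a precomputed summary the size of a Hessian, and $n=d^a$ for any $a>2$, the optimal cost per effective sample is $d^2/\sqrt n$ reads, up to logarithmic factors. We attain this rate with independent exact draws, by choosing the minibatch before the proposal. The lower bound holds for logistic regression with typical data. It covers every Markov kernel on the parameter space that preserves the posterior, with arbitrary preprocessing and adaptive reads. Allowing a total variation error $n^{-p}$, for any fixed $p$, reduces the cost to about $d^{3/2}/\sqrt n+d^3/n$. Exactness therefore costs a polynomial factor in the dimension.

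## 1 Introduction

Bayesian regression with data $z_i=(x_i,y_i)$, $1\le i\le n$, leads to a posterior on $\mathbb R^d$ of the form
$$\pi_z(\theta)\propto e^{-U(\theta)},\qquad U(\theta)=U_0(\theta)+\sum_{i=1}^n f_i(x_i^\top\theta),$$
where $f_i$ is determined by $y_i$. A Metropolis–Hastings (MH) step reads all $n$ data points. The SMH kernel of Cornish et al. (2019) stores a Taylor expansion of $U$ at the mode and handles the remainders by Poisson thinning. Its second-order version, SMH-2, is exact and has expected batch size $O(1/\sqrt n)$ for fixed $d$. When $\|x_i\|^2\asymp d$ and the posterior has scale $n^{-1/2}$ in each coordinate, the batch size is at least of order $d^3/\sqrt n$.

Later work has addressed this dependence on $d$. The MH-SS algorithm of Prado et al. (2024) has tighter remainder bounds. With its random walk proposal, they give a batch of order $d/\sqrt n$ times the average of $\|x_i\|^3$, which is $d^{5/2}/\sqrt n$ in the scaling above. A random walk also needs of order $d$ steps per effective sample.

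Existing lower bounds do not settle the question. Zhang et al. (2020) show that the rate $1/\sqrt n$ is optimal for minibatch acceptance tests on worst-case targets, but they take the proposal and the remainder bounds as given. Johndrow et al. (2020) relate the spectral gap to the time needed to use nearly all the data, for fixed $d$ and fixed control variates. It is not even evident that exactness should cost anything. It is nearly free for many finite Markov chains (Göbel et al., 2024) and for Lipschitz tilts of a Gaussian with full function evaluations (Vence-Nogueira, 2026).

In this paper we show that the optimal rate is $d^2/\sqrt n$. A short rejection sampler attains it for $n\gtrsim d^4$, with $O(d^2)$ arithmetic per draw. A second sampler attains it up to a logarithm, with $n$ almost as small as $d^2$. We then show that no exact kernel with a summary of comparable size does better by more than logarithmic factors, whereas a sampler with very small bias does better by a power of $d$.

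Both bounds come from the possibility that an unread covariate is almost parallel to the proposal. This is exponentially unlikely, yet thinning pays for it at every data point. Our samplers add a known quadratic to each remainder to make it nonnegative, as in Firefly Monte Carlo (Maclaurin & Adams, 2014). They then choose the data points first and the parameter second, the order used by Karp & Luby (1983) to sample from a union. Our lower bound shows that the aligned covariate must still be paid for once in every block of about $d\log n$ points. It is a block sensitivity argument (Nisan, 1991), and like Johndrow et al. (2020) it compares datasets with the same summary. The new step is to choose the second dataset after seeing the kernel's output.

Proofs are in the Supplement, which begins with notation and the standard results we use.

## 2 Exact Subsampling Kernels

### 2.1 Transition Kernel

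A *subsampling scheme* has three parts.

- A *summary* $T(z)\in\{0,1\}^S$, which may be any measurable function of the dataset.
- *Labels* $L(i,T(z),z_i)\in\{0,1\}^{S'}$, one for each data point.
- A randomised procedure that receives $\theta$, the summary and all the labels, reads data points adaptively, and returns a new state.

This defines a kernel $P_z$ on $\mathbb R^d$. The scheme is *exact* if $\pi_zP_z=\pi_z$ for every $z$. Reversibility is not required, and only reads are charged.

We measure the summary in bits because one unrestricted real number could encode the dataset. A mode and a Hessian take $O(d^2\log n)$ bits at polynomial precision. In SMH the rounding error can be treated as one more, very rarely evaluated, factor. The labels can hold responses, cluster memberships, or alias weights rounded upwards.

Auxiliary velocities whose law does not depend on the data are also covered (Bouchard-Côté et al., 2018; Bierkens et al., 2019). Drawing a velocity and running for a fixed time defines an exact kernel on $\theta$.

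### 2.2 Cost per Effective Sample

Let $\theta_0,\theta_1,\dots$ be the stationary chain, and let $N$ be the number of data points read in one step. We say that $m$ steps are *effective* for $z$ if
$$\mathbb E\Big[\Big\|\frac1m\sum_{t=1}^m\theta_t-\mathbb E_{\pi_z}\theta\Big\|^2\,\Big|\,z\Big]\le\frac12\operatorname{tr}\operatorname{Cov}_{\pi_z}(\theta).$$
This is the accuracy of two independent draws. For random data, the *cost per effective sample* is $m\,\mathbb E N$, where $m$ is the least number of steps that is effective with probability at least $1/2$.

### 2.3 A Consequence of Invariance

Fix $z$ and a block $B\subseteq\{1,\dots,n\}$. Let $\mathcal F$ be a set of datasets that agree with $z$ outside $B$ and have the same summary and labels as $z$. Write $\Delta_{z'}=U_{z'}-U_z$, which we assume is finite and continuous in $z'$. Let $\mathcal R_B$ be the event that the step from $\theta_0$ to $\theta_1$ reads a point of $B$, and put $\chi(t)=(-1)\vee(t\wedge1)$.

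**Proposition 2.1.** *Suppose the scheme is exact. Let $Z'$ be a random element of $\mathcal F$, conditionally independent of $(\theta_0,\mathcal R_B)$ given $\theta_1$. Then, for the chain run on $z$,*
$$2\,\mathbb P(\mathcal R_B)\ge\mathbb E\,\chi\big(\Delta_{Z'}(\theta_1)-\Delta_{Z'}(\theta_0)\big).$$

See Section B for a proof. The alternative $Z'$ may depend on $\theta_1$ because invariance gives a pointwise inequality. A small total variation error gives no such inequality.

## 3 Exact Sampling for Bayesian Regression

### 3.1 Nonnegative Remainders

Fix $\widehat\theta$ and $H\succ0$, and put
$$v=H^{1/2}(\theta-\widehat\theta),\qquad a_i=H^{-1/2}x_i,\qquad\Gamma=\sum_i a_ia_i^\top .$$
We make two assumptions, with a constant $A\ge1$.

**(A1)** $U_0$ is a convex quadratic, possibly zero. Each $f_i$ is convex and $C^4$, with $|f_i'''|,|f_i''''|\le1$.

**(A2)** $\Gamma\preceq AI$, and $\|a_i\|^2\le\ell^2:=Ad/n$ for all $i$.

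Let $-r_i(t)$ be the remainder of the second-order expansion of $t\mapsto f_i(x_i^\top\widehat\theta+t)$ at zero, and let $F(v)=\sum_ir_i(a_i^\top v)$. With $\phi$ the standard Gaussian density, the posterior density of $v$ is
$$\pi(v)\propto\phi(v)e^{F(v)+\omega(v)}.$$
Here $\omega$ is a quadratic polynomial with $\omega(0)=0$. It vanishes when $\widehat\theta$ is the mode and $H=\nabla^2U(\widehat\theta)$.

Define $\mathbb B=\{\|v\|\le8\sqrt d\}$ and $\eta_*=\frac43\ell\sqrt d$. Since $|r_i(t)|\le|t|^3/6$, on $\mathbb B$ we have
$$0\le s_i(v):=r_i(a_i^\top v)+\eta_*(a_i^\top v)^2\le2\eta_*(a_i^\top v)^2.\tag{1}$$
The added terms sum to $\eta_*v^\top\Gamma v$, so storing one more matrix lets us move them into the Gaussian factor.

The maxima over $\mathbb B$ of the bounds in (1) sum to order $d^3/\sqrt n$. Their Gaussian averages sum to only $O(d^2/\sqrt n)$. Drawing $i$ before $v$ lets us pay the average.

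### 3.2 Choice of Proposal

Suppose $\omega=0$, and set
$$\zeta=4\eta_*n\ell^2=\frac{16A^{3/2}d^2}{3\sqrt n},\qquad Q=I+2\eta_*\Gamma,$$
$$M_1=\big((1-\zeta)\det Q\big)^{-1/2},\qquad M_2=2^de^{-8d}\phi(0).$$

**Algorithm 1.** Repeat until a value is accepted. With probability $M_1/(M_1+M_2)$ perform steps 1–3, and otherwise perform step 4.

1. Draw $k\ge0$ with probability $\sqrt{1-\zeta}\,(\zeta/2)^k(2k-1)!!/k!$. Read $k$ independent uniform indices $j_1,\dots,j_k$. Let $u_l$ be a unit vector along $Q^{-1/2}a_{j_l}$.
2. Draw $w\sim\phi$. If $k\ge1$, choose $l$ uniformly and replace the component of $w$ along $u_l$ by a chi variable with $2k+1$ degrees of freedom and a random sign.
3. Put $v=Q^{-1/2}w$. If $v\in\mathbb B$, accept with probability
$$\frac{\prod_ls_{j_l}(v)}{(2\eta_*\ell^2)^k\,k^{-1}\sum_l(u_l^\top w)^{2k}},$$
taken to be $1$ when $k=0$.
4. Draw $v$ with density $2^{-d}e^{-\|v\|_1}$. If $v\notin\mathbb B$, read all the data and accept with probability $\exp(8d+\|v\|_1-\|v\|^2/2+F(v))$.

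**Theorem 3.1.** *Suppose (A1) and (A2) hold, $\omega=0$, $d\ge2$ and $\zeta\le1/2$. Then Algorithm 1 returns an exact posterior draw and reads at most $2\zeta+2ne^{-8d}$ data points on average.*

See Section C.1 for a proof. When $d\ge\log n$, this is $O(d^2/\sqrt n)$ reads and $O(d^2)$ arithmetic operations per draw. Once the mode is known, setup takes $O(nd^2)$ operations, as for SMH-2.

### 3.3 Larger Minibatches

For $n\ll d^4$ the proposal has to be tilted by many data points at once. We use Poisson auxiliary counts (Zhang & De Sa, 2019), generated with $v$ integrated out by the filter of Snyder (1972). A Poisson estimator (Beskos et al., 2006) then corrects the proposal. Truncating such estimators is a known route to high-accuracy sampling (Chen et al., 2026). Here nonnegativity makes the truncation error one-sided, which lets us remove it.

Fix $p\ge3$, and put $\epsilon=n^{-p}$, $K=8\log(n/\epsilon)$ and $\tau^2=K\ell^2$. We now allow a rounded summary.

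**(A3)** $|\omega|\le\epsilon$ on $\mathbb B$, and we have stored $\widetilde\Gamma\succeq0$ with $\|\widetilde\Gamma-\Gamma\|\le\epsilon/d$.

For a parameter $\eta>0$, a time $t\in[0,1]$ and a multiset of indices $J$, define
$$\lambda_i(v)=\eta\big(\tau^2+(a_i^\top v)^2\big),\qquad\widetilde\Lambda(v)=\eta\big(n\tau^2+v^\top\widetilde\Gamma v\big),$$
$$\rho_{t,J}(v)\propto\phi(v)e^{-t\widetilde\Lambda(v)}\prod_{j\in J}\lambda_j(v).$$
The density $\rho_{t,J}$ depends only on the summary and the points in $J$. Call $J$ *balanced* if $\sum_{j\in J}a_ja_j^\top\preceq\tau^2I/4$.

**Algorithm 2.** Repeat until a value is accepted.

1. Draw a $\mathrm{Poisson}(2n\eta\tau^2)$ number of independent uniform pairs $(t,i)\in[0,1]\times\{1,\dots,n\}$. Read these data points, and set $J=\emptyset$.
2. In order of increasing $t$, add $i$ to $J$ with probability $\rho_{t,J}(\lambda_i)/(2\eta\tau^2)$. Reject if $J$ becomes unbalanced.
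3. Draw $v\sim\rho_{1,J}$ and put $W=\prod_{j\in J}\big(1+r_j(a_j^\top v)/\lambda_j(v)\big)$. If $v\in\mathbb B$, accept with probability $1\wedge(W_+/e^3)$.

**Theorem 3.2.** *There is $C=C(A,p)$ such that the following hold under (A1)–(A3) when $d\ge C\log^3n$ and $n\ge Cd^2\log^6n$. Let $\bar q$ be the output density of Algorithm 2.*

*(a) If $\eta=\eta_*$, then $(1-n^{-2})\bar q\le\pi$. Consequently an exact posterior draw can be generated with at most $Cd^2\log n/\sqrt n$ expected reads.*

*(b) If $\eta=\eta_0:=K(\tau+n\tau^4)$, then $\|\bar q-\pi\|_{\mathrm{TV}}\le Cn^{-p}$, and the expected number of reads is at most*
$$C\Big(\frac{d^{3/2}\log^{5/2}n}{\sqrt n}+\frac{d^3\log^4n}{n}\Big).$$

See Section C.2 for a proof. The exact draw in (a) uses the mixture reduction of Göbel et al. (2024). With probability $1-n^{-2}$ we run Algorithm 2. Otherwise we read everything and sample from $n^2(\pi-(1-n^{-2})\bar q)$.

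## 4 Optimality for Logistic Regression

### 4.1 Lower Bound

We take logistic regression with a fixed offset and a standard Gaussian prior:
$$f_i(t)=f(t)-y_it,\qquad f(t)=\log(2+e^t),\qquad U_0(\theta)=\|\theta\|^2/2.$$
The data are i.i.d. from this model at $\theta=0$, with standard Gaussian covariates. Thus $x_i\sim\phi$ and $y_i\sim\mathrm{Bernoulli}(1/3)$ are independent. The offset ensures that $f'''(0)=2/27$ is nonzero. We measure the movement of a kernel by
$$\mathrm{Jump}(z)=\mathbb E\Big[1\wedge\frac nd\|\theta_1-\theta_0\|^2\,\Big|\,z\Big].$$

**Theorem 4.1.** *For each $\alpha\in(0,1]$ there is $c>0$ with the following property. Suppose*
$$d^2\le cn,\qquad S+d^2\log n\le cd^{5/2},\qquad S'\le cd.\tag{2}$$
*Then every exact scheme with $\mathbb E\,\mathrm{Jump}(z)\ge\alpha$ satisfies*
$$\mathbb EN\ge\frac{c\,d^4}{(S+d^2\log n)\sqrt n}.\tag{3}$$

**Corollary 4.2.** *There is an absolute $c>0$ such that, under (2), the cost per effective sample of every exact scheme is at least the right-hand side of (3).*

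See Section D for the proofs. To see the rate, take a block of $b\asymp(S+d^2\log n)/d$ points. The summary, together with the block's gradient and Hessian, carries a small fraction of a bit per covariate entry of the block. We can therefore preserve all three while turning one covariate towards $\theta_1$. This changes the cubic term by order $(d/\sqrt n)^3$. By Proposition 2.1, each of the $n/b$ blocks is read with at least that order of probability.

### 4.2 Performance

**Corollary 4.3.** *Fix $a>2$, let $n=\lceil d^a\rceil$, and let $S=\lceil C_0d^2\log n\rceil$ with $C_0$ a sufficiently large constant. There are $c,C>0$ such that, for large $d$ and $S'\le cd$, the least cost per effective sample among exact schemes lies between*
$$\frac{c\,d^2}{\sqrt n\,\log n}\qquad\text{and}\qquad\frac{C\,d^2\log n}{\sqrt n}.$$

Section E gives the proof and shows that Theorem 3.2(b) also applies with $O(d^2\log n)$ bits. The table omits logarithms.

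| Method | Expected batch size | Bounded when |
|---|---|---|
| SMH-2, per step | $d^3/\sqrt n$ | $n\gtrsim d^6$ |
| MH-SS, per random walk step | $d^{5/2}/\sqrt n$ | $n\gtrsim d^5$ |
| Optimal exact scheme, per effective sample | $d^2/\sqrt n$ | $n\gtrsim d^4$ |
| Error $n^{-p}$, per independent draw | $d^{3/2}/\sqrt n+d^3/n$ | $n\gtrsim d^3$ |

Exactness thus costs a factor of at least $\sqrt d\wedge(\sqrt n/d)$, up to logarithms. For $3<a<4$, a draw with error $n^{-100}$ needs $o(1)$ reads on average, while every exact scheme needs a positive power of $d$ reads per effective sample.

The results have the following limits. A factor $\log^2n$ separates the bounds in Corollary 4.3, and we do not claim that (3) is sharp for much larger summaries. The lower bound does not cover weighted estimators, or chains that carry data-dependent auxiliary variables or cached data between steps. Theorem 3.2 counts reads only, and we bound the arithmetic only for Algorithm 1.

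## References

Beskos, Papaspiliopoulos, Roberts and Fearnhead (2006). Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. *JRSS B*.

Bierkens, Fearnhead and Roberts (2019). The Zig-Zag process and super-efficient sampling for Bayesian analysis of big data. *Ann. Statist.*

Borell (1974). Convex measures on locally convex spaces. *Ark. Mat.*

Bouchard-Côté, Vollmer and Doucet (2018). The bouncy particle sampler. *JASA*.

Boucheron, Lugosi and Massart (2013). *Concentration Inequalities*. Oxford University Press.

Brascamp and Lieb (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*

Chen, Chewi, Daskalakis and Rakhlin (2026). High-accuracy log-concave sampling with stochastic queries. arXiv:2602.14342.

Cornish, Vanetti, Bouchard-Côté, Deligiannidis and Doucet (2019). Scalable Metropolis–Hastings for exact Bayesian inference with large datasets. *ICML*.

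Davidson and Szarek (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*.

Göbel, Liu, Manurangsi and Pappik (2024). Perfect sampling from rapidly mixing Markov chains. arXiv:2410.00882.

Gordon (1985). Some inequalities for Gaussian processes and applications. *Israel J. Math.*

Johndrow, Pillai and Smith (2020). No free lunch for approximate MCMC. arXiv:2010.12514.

Karp and Luby (1983). Monte-Carlo algorithms for enumeration and reliability problems. *FOCS*.

Maclaurin and Adams (2014). Firefly Monte Carlo: exact MCMC with subsets of data. *UAI*.

Nisan (1991). CREW PRAMs and decision trees. *SIAM J. Comput.*

Prado, Nemeth and Sherlock (2024). Metropolis–Hastings with scalable subsampling. arXiv:2407.19602.

Snyder (1972). Filtering and detection for doubly stochastic Poisson processes. *IEEE Trans. Inform. Theory*.

Talagrand (1996). Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.*

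Tropp (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*

Vence-Nogueira (2026). The dimension-free query complexity of exact Gaussian tilting. arXiv:2612.35381.

Zhang, Cooper and De Sa (2020). Asymptotically optimal exact minibatch Metropolis–Hastings. *NeurIPS*.

Zhang and De Sa (2019). Poisson-minibatching for Gibbs sampling with convergence rate guarantees. *NeurIPS*.

---

# Supplementary Material

## A Guide to Notation

We identify densities with their laws and write $\rho(g)=\int g\,d\rho$. The symbols $\wedge$ and $\vee$ denote minimum and maximum, and $\|\cdot\|$ is the Euclidean or operator norm. We put $\|X\|_{2\to3}=\sup_{\|v\|\le1}\|Xv\|_3$, which bounds the norm of every row of $X$. Mutual information is $I(\cdot\,;\cdot)$. We write $\mathrm{KL}(\cdot)$ for relative entropy with respect to the standard Gaussian of the appropriate dimension. The constants $c,C$ may change between lines.

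We use the following published results.

**(F1)** If $g$ is $L$-Lipschitz, then $\phi(g-\phi(g)>t)\le e^{-t^2/(2L^2)}$. If $\phi(\mathcal T)\ge1/2$, then $\phi(\operatorname{dist}(\cdot,\mathcal T)>t)\le e^{-t^2/2}$ (Boucheron et al., 2013).

**(F2)** The Wasserstein distance satisfies $W_2(\nu,\phi)^2\le2\,\mathrm{KL}(\nu)$ (Talagrand, 1996).

**(F3)** A $b\times d$ standard Gaussian matrix has $\mathbb E\|X\|_{2\to3}\le\sqrt d+(2b)^{1/3}$ (Gordon, 1985). If $b\ge d$, its singular values lie within $2\sqrt d$ of $\sqrt b$ with probability at least $1-2e^{-d/2}$ (Davidson & Szarek, 2001).

**(F4)** If $-\nabla^2\log\rho\succeq I/2$, then $\operatorname{Cov}_\rho\preceq2I$ (Brascamp & Lieb, 1976).

**(F5)** A log-concave random vector satisfies $\mathbb E\|Y\|^4\le C(\mathbb E\|Y\|^2)^2$, with $C$ absolute (Borell, 1974).

**(F6)** Independent symmetric random matrices with exponential moments satisfy $\mathbb P(\lambda_{\max}(\sum_i Y_i)\ge t)\le e^{-t}\operatorname{tr}\exp(\sum_i\log\mathbb Ee^{Y_i})$ (Tropp, 2012, Theorem 3.6).

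## B Invariance

*Proof of Proposition 2.1.* Fix $z'\in\mathcal F$. With the same random seed, runs on $z$ and $z'$ agree until they read $B$. Hence the sub-kernel
$$P^B(\theta,D)=\mathbb P(\theta_1\in D,\ \mathcal R_B^c\mid\theta_0=\theta)$$
is the same for both datasets, and $P^B\le P_{z'}$.

Put $g=e^{-\Delta_{z'}}$, so that $\pi_{z'}\propto g\pi_z$. Invariance for $z'$ gives $(g\pi_z)P^B\le g\pi_z$. Since $\theta_1\sim\pi_z$, this says that for all measurable $D$,
$$\mathbb E[g(\theta_0);\mathcal R_B^c,\ \theta_1\in D]\le\mathbb E[g(\theta_1);\theta_1\in D].$$
Therefore
$$\mathbb E\big[e^{\Delta_{z'}(\theta_1)-\Delta_{z'}(\theta_0)}\mathbb I_{\mathcal R_B^c}\mid\theta_1\big]\le1\quad\text{a.s.}\tag{4}$$

Fix a regular conditional law given $\theta_1$. Outside one null set, (4) holds on a countable dense subset of $\mathcal F$. By continuity and Fatou's lemma it then holds on all of $\mathcal F$, so we may substitute $Z'$ for $z'$.

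With $Y=\Delta_{Z'}(\theta_1)-\Delta_{Z'}(\theta_0)$, we obtain $\mathbb E[e^Y-1;\mathcal R_B^c]\le\mathbb P(\mathcal R_B)$. Now use $\chi(Y)\le e^Y-1$ on $\mathcal R_B^c$ and $\chi(Y)\le1$ on $\mathcal R_B$. ∎

## C Upper Bounds

**Lemma C.1.** *Suppose $V$ is convex on $\mathbb R^d$ and $|V(v)-\|v\|^2/2|\le5d$ on $\mathbb B$. Then $V(v)\ge8d+\|v\|_1$ outside $\mathbb B$. In particular, $\phi(0)\int_{\mathbb B^c}e^{-V}\le M_2\le e^{-8d}$.*

*Proof.* Let $t=\|v\|/(8\sqrt d)>1$. Convexity gives
$$V(v)\ge tV(v/t)-(t-1)V(0)\ge22dt\ge2\sqrt d\,\|v\|\ge8d+\|v\|_1.$$
Integrate, and note that $2^d\phi(0)\le1$. ∎

In this section we apply the lemma to the convex function $V(v)=\|v\|^2/2-F(v)-\omega(v)=U(\theta)-U(\widehat\theta)$.

### C.1 Proof of Theorem 3.1

On $\mathbb B$ we have $|F|\le\eta_*v^\top\Gamma v\le16\zeta\le5d$. Lemma C.1 shows that the probability in step 4 is at most one.

Since $Q\succeq I$, (1) gives $0\le s_{j_l}(v)\le2\eta_*\ell^2(u_l^\top w)^2$ on $\mathbb B$. By the arithmetic–geometric mean inequality, the ratio in step 3 lies in $[0,1]$. The law in step 1 is negative binomial, with mean $\zeta/(2(1-\zeta))\le\zeta$.

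Given $k\ge1$ and the indices, $w$ has density $\phi(w)k^{-1}\sum_l(u_l^\top w)^{2k}/(2k-1)!!$. Multiply by the acceptance probability and sum over $k$ and the indices. As $\zeta/2=2\eta_*n\ell^2$, the accepted sub-density of $w$ is, for $v\in\mathbb B$,
$$\sqrt{1-\zeta}\,\phi(w)\sum_{k\ge0}\frac{(\sum_is_i(v))^k}{k!}=\sqrt{1-\zeta}\,\phi(w)e^{F(v)+\eta_*v^\top\Gamma v}.$$
In the variable $v$ this is $\phi e^F/M_1$ on $\mathbb B$. Step 4 gives $\phi e^F/M_2$ on $\mathbb B^c$. One trial therefore has accepted sub-density $\phi e^F/(M_1+M_2)$ everywhere, which proves exactness.

We have $\det Q\le e^{2\eta_*\operatorname{tr}\Gamma}\le e^{\zeta/2}$, so $M_1\ge1$. A trial succeeds whenever it takes steps 1–3 with $k=0$ and $w\in\mathbb B$. This has probability at least $(1+e^{-8})^{-1}2^{-1/2}(63/64)>1/2$. A trial reads at most $\zeta+ne^{-8d}$ points on average, and Wald's identity finishes the proof. ∎

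### C.2 Proof of Theorem 3.2

Note that $\eta_0=K^{3/2}\sqrt{Ad/n}+K^3A^2d^2/n$. For large $C$ the hypotheses give
$$d\ge K,\qquad\eta_0\le\eta_*\le\frac1{96A}.\tag{5}$$
We treat all $\eta\in[\eta_0,\eta_*]$ together. Define
$$\mathcal T=\{v\in\mathbb B:\ \max_i|a_i^\top v|\le\tau,\ |F(v)|\le1\}.$$

**Lemma C.2.** *We have $\phi(\mathcal T^c)\le\epsilon^2$ and $\int_{\mathcal T^c}\phi\,e^{F+\omega}\le C\epsilon$.*

*Proof.* By (F1), $\phi(\mathbb B^c)\le e^{-24d}$ and $\phi(\max_i|a_i^\top v|>\tau)\le2ne^{-K/2}$.

Let $\bar F$ be $F$ with each argument $a_i^\top v$ clipped to $[-\tau,\tau]$. The cubic terms have mean zero by symmetry, so $|\phi(\bar F)|\le n\tau^4/24\le1/2$. Since $|r_i'(t)|\le t^2/2$, the squared Lipschitz constant of $\bar F$ is at most $An\tau^4/4\le1/(384K)$. Thus $\phi(|\bar F|>1)\le2e^{-48K}$. These three probabilities sum to at most $\epsilon^2$.

For $v\in\mathbb B$, write $v=u+w$ with $u$ a nearest point of $\mathcal T$. Then $\|w\|\le16\sqrt d$, and by (5),
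$$F(v)\le1+\sum_i|a_i^\top w|\big(\tau^2+(a_i^\top w)^2\big)\le1+\sqrt{An}\,\tau^2\|w\|+A\ell\|w\|^3\le1+\|w\|+\frac{\|w\|^2}8.$$
By (F1), $\int_{\mathbb B}\phi e^{2F}\le C$. Cauchy–Schwarz and (A3) now bound the integral over $\mathbb B\setminus\mathcal T$ by $C\epsilon$.

Finally, $|F+\omega|\le64A\eta_*d+\epsilon\le d$ on $\mathbb B$. Lemma C.1 bounds the integral over $\mathbb B^c$ by $e^{-8d}\le\epsilon$. ∎

**Lemma C.3.** *The probabilities in step 2 are at most one. The accepted sub-density $q$ of one trial vanishes outside $\mathbb B$. On $\mathbb B$ it is within a factor $e^{\pm\epsilon}$ of $e^{-3}\phi\kappa$, where*
$$\kappa(v)=\mathbb E[W_+\wedge e^3;\ J\text{ balanced}]$$
*and the multiplicities in $J$ are independent $\mathrm{Poisson}(\lambda_i(v))$ variables.*

*Proof.* The second derivative of $t\mapsto\log(\tau^2+t^2)$ is at most $2/\tau^2$. For balanced $J$ it follows that $-\nabla^2\log\rho_{t,J}\succeq I/2$. The density is even, so (F4) gives $\rho_{t,J}(vv^\top)\preceq2I$. Hence $\rho_{t,J}(\lambda_i)\le\eta(\tau^2+2\ell^2)\le2\eta\tau^2$.

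Let $J_t$ be the multiset retained before time $t$, and let $\Lambda=\sum_i\lambda_i$. Index $i$ is retained at rate $\rho_{t,J_t}(\lambda_i)$. Every prefix of a balanced sequence is balanced. So a balanced sequence $(t_1,j_1),\dots,(t_k,j_k)$ with increasing times has density
$$\prod_l\rho_{t_l,J_{t_l}}(\lambda_{j_l})\ \exp\Big(-\int_0^1\rho_{t,J_t}(\Lambda)\,dt\Big).\tag{6}$$

Let $Z_{t,J}$ be the normalising constant of $\rho_{t,J}$. Then
$$Z_{0,\emptyset}=1,\qquad\partial_t\log Z_{t,J}=-\rho_{t,J}(\widetilde\Lambda),\qquad Z_{t,J+j}/Z_{t,J}=\rho_{t,J}(\lambda_j).$$
By telescoping, (6) equals $Z_{1,J}\exp\int_0^1\rho_{t,J_t}(\widetilde\Lambda-\Lambda)\,dt$.

Now $|\widetilde\Lambda-\Lambda|\le\eta\epsilon\|v\|^2/d$. This has mean at most $2\eta\epsilon$ under each $\rho_{t,J_t}$, and is at most $64\eta\epsilon$ on $\mathbb B$. The joint density of the sequence and $v\in\mathbb B$ is therefore within a factor $e^{\pm\epsilon}$ of
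$$\phi(v)\,e^{-\Lambda(v)}\prod_{j\in J}\lambda_j(v).$$
This is $\phi(v)$ times the density of a Poisson process with rates $\lambda_i(v)$. Integrating the acceptance probability gives the claim. ∎

**Lemma C.4.** *On $\mathcal T$ we have $(1-2\epsilon)e^F\le\kappa\le e^F$. If $\eta=\eta_*$, the upper bound holds on all of $\mathbb B$.*

*Proof.* Fix $v$ and put $\xi_i=r_i(a_i^\top v)/\lambda_i(v)$. If all $|\xi_i|\le1$, then $W\ge0$ and $\mathbb EW=\exp\sum_i\lambda_i\xi_i=e^F$, so $\kappa\le e^F$. When $\eta=\eta_*$, this applies throughout $\mathbb B$ by (1). It also applies on $\mathcal T$, where $\eta\ge\eta_0$ gives
$$|\xi_i|\le\frac\tau{6\eta}\le\frac1K,\qquad\sum_i\lambda_i\xi_i^2\le\frac{n\tau^4}{36\eta}\le\frac1{36K}.$$

For $v\in\mathcal T$, let $\mathbb P^*$ be the law of $J$ weighted by $We^{-F}$. Then
$$\kappa\ge e^F\,\mathbb P^*(W\le e^3,\ J\text{ balanced}).$$
Under $\mathbb P^*$ the multiplicities $N_i$ are independent Poisson variables with means $\lambda_i(1+\xi_i)\le3\eta\tau^2$. Using $1+t\le e^t\le1+t+t^2$ for $|t|\le1$,
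$$\mathbb E^*W^K\le\exp\sum_i\lambda_i(1+\xi_i)(e^{K\xi_i}-1)\le\exp\Big(KF+3K^2\sum_i\lambda_i\xi_i^2\Big)\le e^{2K}.$$
Thus $\mathbb P^*(W>e^3)\le e^{-K}\le\epsilon$.

For $Y_i=N_ia_ia_i^\top/\ell^2$, the Poisson generating function gives $\log\mathbb E^*e^{Y_i}\preceq3(e-1)\eta K\,a_ia_i^\top$. By (F6) and (5),
$$\mathbb P^*(J\text{ unbalanced})\le d\,e^{6\eta AK-K/4}\le de^{-K/8}\le\epsilon.\qquad∎$$

To finish the proof of the theorem, let $Z=\int\phi e^{F+\omega}$. Lemma C.2 gives $Z\ge c$ and $\pi(\mathcal T^c)=O(\epsilon)$. Lemmas C.3 and C.4 give $e^3q=(1+O(\epsilon))Z\pi$ on $\mathcal T$. Since $\kappa\le e^3$, we also have $\int_{\mathcal T^c}q=O(\epsilon^2)$.

The acceptance probability is therefore $(1+O(\epsilon))e^{-3}Z\ge c$, and $\bar q=(1+O(\epsilon))\pi$ on $\mathcal T$. This gives the total variation bound. By Wald's identity the expected number of reads is $O(n\eta\tau^2)=O(KAd\eta)$, which proves (b).

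For $\eta=\eta_*$, Lemma C.4 gives $\bar q\le(1+C\epsilon)\pi$ everywhere, and $C\epsilon\le n^{-2}$. The mixture step adds $1/n$ expected reads, which proves (a). ∎

## D Lower Bound

Constants in this section are absolute unless stated otherwise. Put $h=2n/9$ and $G=\sum_ix_ix_i^\top$.

### D.1 Concentration of the Posterior

**Lemma D.1.** *Let $n\ge d^2$, and fix a possibly empty block with $|B|\le d^{3/2}$. Put*
$$\mu=h^{-1}\sum_{i\notin B}(y_i-\tfrac13)x_i,\qquad\theta=\mu+v/\sqrt h.$$
*With probability at least $1-Cne^{-d/2}$, we have $\max_i\|x_i\|\le2\sqrt d$ and $\|G-nI\|\le C\sqrt{nd}$, and there is a number $u$ such that for all $v\in\mathbb B$,*
$$\|\theta\|\le C\sqrt{d/n},\qquad\big|U(\theta)-u-\|v\|^2/2\big|\le Cd^2/\sqrt n.$$

*Proof.* The first two bounds follow from (F1) and (F3). Let $g_B=\sum_{i\in B}(y_i-\frac13)x_i$. Conditioning on the responses, (F1) gives $\|h\mu\|\le2\sqrt{nd}$ and $\|g_B\|\le2\sqrt{|B|d}$, outside an event of probability $2e^{-d/2}$. This bounds $\|\theta\|$.

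Since $f'(0)=1/3$ and $f''(0)=2/9$, Taylor expansion shows that $U(\theta)-\|v\|^2/2$ equals a constant plus
$$\tfrac12\|\theta\|^2-g_B^\top\theta+\tfrac19\theta^\top(G-nI)\theta+O\Big(\max_i|x_i^\top\theta|\ \theta^\top G\theta\Big).$$
Each term is $O(d^2/\sqrt n)$ on $\mathbb B$. ∎

### D.2 Aligning One Covariate

For a matrix $X$ with rows $X_l$, put $\Phi(X,v)=\sum_l(X_l^\top v)^3$. Call $X$ *regular* if $\|X\|_{2\to3}\le4\sqrt d$. For regular $X$ and $v\in\mathbb B$,
$$|\Phi(X,v)|\le\|Xv\|_3^3\le(32d)^3.\tag{7}$$

**Lemma D.2.** *Let $0<\delta\le1$ and $1\le b\le\delta^3d^{3/2}$. Let $X$ be a random regular $b\times d$ matrix with $\mathrm{KL}(X)\le\delta^2bd$. Let $(v_0,v_1)$ have both marginals equal to a law $\nu$ on $\mathbb B$ with $\mathrm{KL}(\nu)\le\delta^2d$. Then $X$ can be generated from $v_1$ and independent randomness so that*
$$\mathbb E[\Phi(X,v_1)-\Phi(X,v_0)]\ge\tfrac3{128}\big(\mathbb E\|v_1-v_0\|^2\big)^3-C\delta d^3.$$

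*Proof.* The chain rule, applied in both orders, gives
$$\mathrm{KL}(X)=\sum_j\big[\mathrm{KL}(X_j)+I(X_j;X_{<j})\big]=\sum_j\big[\mathrm{KL}(X_j)+I(X_j;X_{>j})\big].$$
So there is a fixed $j$ with
$$\mathrm{KL}(X_j)+I(X_j;X_{<j})+I(X_j;X_{>j})\le2\delta^2d.$$
By (F2) and the triangle inequality, we can generate $X_j$ from $v_1$ with $\mathbb E\|X_j-v_1\|\le4\delta\sqrt d$. Generate the other rows from their conditional law given $X_j$. All the vectors have norm at most $8\sqrt d$, so for $t\in\{0,1\}$,
$$\mathbb E\big|(X_j^\top v_t)^3-(v_1^\top v_t)^3\big|\le C\delta d^3.\tag{8}$$

We next show that the other rows contribute little at either state. By data processing, $I(v_t;X_{<j})\le2\delta^2d$. Hence
$$\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(v_t\mid X_{<j})\big)=I(v_t;X_{<j})+\mathrm{KL}(\nu)\le3\delta^2d.$$
For fixed $X_{<j}$, the function $v\mapsto\|X_{<j}v\|_3$ is $4\sqrt d$-Lipschitz. Its mean under $\phi$ is at most $4\sqrt d\,(2b)^{1/3}\le6\delta d$. Applying (F2) conditionally gives $\mathbb E\|X_{<j}v_t\|_3\le16\delta d$. By (7), $\mathbb E\|X_{<j}v_t\|_3^3\le C\delta d^3$. The same holds for $X_{>j}$. With (8), this yields
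$$\mathbb E[\Phi(X,v_1)-\Phi(X,v_0)]\ge\mathbb E\big[\|v_1\|^6-(v_1^\top v_0)^3\big]-C\delta d^3.$$

Put $s=(\|v_0\|^2+\|v_1\|^2)/2$, $D=\|v_1-v_0\|^2$ and $u=v_1^\top v_0=s-D/2$. Equality of the marginals and convexity give $\mathbb E\|v_1\|^6\ge\mathbb Es^3$. Since $s\ge D/4$,
$$s^3-u^3=(s-u)(s^2+su+u^2)\ge\frac D2\cdot\frac34s^2\ge\frac3{128}D^3.$$
Jensen's inequality completes the proof. ∎

### D.3 Proof of Theorem 4.1

Let $\delta$ be a sufficiently small absolute multiple of $\alpha^3$, and let $C_1$ be a large absolute constant. Put
$$\sigma=\frac{d^3}{n^{3/2}},\qquad b=\Big\lceil\frac{C_1(S+d^2\log n)}{\delta^2d}\Big\rceil.$$
Condition (2) implies $\log n\le c\sqrt d$. Taking $c=c(\alpha)$ small therefore ensures
$$b\le\delta^3d^{3/2},\quad S'\le\frac{\delta^2d}2,\quad\frac d{\sqrt n}\le\delta^3,\quad\delta^2d\ge3,\quad ne^{-d/2}\le\delta,\quad e^{-d}\le\delta\sigma.$$
Fix a block $B$ of size $b$, and use the coordinates of Lemma D.1. We will show that $\mathbb P(\mathcal R_B)\ge c\alpha^4\sigma$.

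**Step 1: many replacements have the same summary.** Condition on the data outside $B$, which fixes $\mu$. To each value of $z_B$ with a regular covariate matrix, assign a *signature* consisting of:

- the summary $T(z)$ and the labels of the points in $B$;
- the gradient and Hessian at $\mu$ of $\sum_{j\in B}f_j(x_j^\top\theta)$, with entries rounded down to multiples of $n^{-2}$.

These entries are bounded by $n^2$. The number $\mathcal N$ of possible signatures thus satisfies
$$\log\mathcal N+d\le S+bS'+Cd^2\log n\le\delta^2bd.$$

By (F1) and (F3), the observed block is regular with probability at least $1-e^{-d/2}$. Signature classes of probability below $e^{-d}/\mathcal N$ have total probability at most $e^{-d}$.

Call $z$ *good* if its block is regular, its class $\mathcal F$ has conditional probability at least $e^{-\delta^2bd}$, the conclusions of Lemma D.1 hold, and $\mathrm{Jump}(z)\ge\alpha/2$. The last event has probability at least $\alpha/2$, and the others fail with total probability $O(\delta)$. So $z$ is good with probability at least $\alpha/4$.

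Fix a good $z$. Every dataset in $\mathcal F$ has the same summary, and hence also the same labels outside $B$. Proposition 2.1 therefore applies to $\mathcal F$. Let $Z'$ have its block drawn from the data distribution conditioned on $\mathcal F$. The covariate matrix $X'$ of this block is regular, and $\mathrm{KL}(X')\le\delta^2bd$.

**Step 2: only the cubic term changes.** Let $X$ be the observed covariate matrix of the block, and let $v\in\mathbb B$. Expand $\Delta_{Z'}$ around $\mu$. The signatures agree and $\|\theta-\mu\|\le1$, so the linear and quadratic terms total at most $2d/n^2=O(\delta\sigma)$.

A row $x$ of either block has remainder $f'''(t)(x^\top v)^3/(6h^{3/2})$ for some $|t|\le Cd/\sqrt n$. There $f'''(t)=2/27+O(\delta)$. By (7), uniformly on $\mathbb B$,
$$\Delta_{Z'}(\theta)-\Delta_{Z'}(\mu)=\frac{\Phi(X',v)-\Phi(X,v)}{81h^{3/2}}+O(\delta\sigma).\tag{9}$$
In particular, $\Delta_{Z'}$ varies by at most $C\sigma\le1$ on $\mathbb B$.

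**Step 3: choose the replacement from the output.** The error in Lemma D.1 is at most $C\delta^3d\le\delta^2d/3$. Let $\nu$ be the posterior law of $v$ conditioned on $\mathbb B$. Then $d\nu/d\phi\le2e^{2\delta^2d/3}$, so $\mathrm{KL}(\nu)\le\delta^2d$. By Lemma C.1, the posterior probability of $\mathbb B^c$ is at most $2e^{-7d}$.

Let $v_t=\sqrt h(\theta_t-\mu)$ if this lies in $\mathbb B$, and otherwise draw $v_t$ independently from $\nu$. Then $v_0$ and $v_1$ both have law $\nu$. Neither is redrawn, except with probability at most $4e^{-7d}$. Hence
$$\mathbb E\|v_1-v_0\|^2\ge\tfrac29d\,\big(\mathrm{Jump}(z)-4e^{-7d}\big)\ge\frac{\alpha d}{18}.$$

Generate $X'$ from $v_1$ by Lemma D.2, and then its responses from their conditional law given $X'$. The resulting $Z'$ is conditionally independent of $(\theta_0,\mathcal R_B)$ given $\theta_1$.

When neither state is redrawn, (9) applies and $\chi$ acts as the identity. The remaining event contributes $O(e^{-7d})=O(\delta\sigma)$. The terms in $X$ cancel in expectation, because $v_0$ and $v_1$ have the same law. Proposition 2.1 and Lemma D.2 now give
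$$2\,\mathbb P(\mathcal R_B\mid z)\ge\frac{\mathbb E[\Phi(X',v_1)-\Phi(X',v_0)]}{81h^{3/2}}-C\delta\sigma\ge(c\alpha^3-C\delta)\sigma\ge\frac c2\alpha^3\sigma.$$

**Step 4: sum over blocks.** Averaging over good datasets gives $\mathbb P(\mathcal R_B)\ge c\alpha^4\sigma$. There are $\lfloor n/b\rfloor$ disjoint blocks, so $\mathbb EN\ge c\alpha^4\lfloor n/b\rfloor\sigma$. Substituting $b$ and $\sigma$ gives (3). ∎

### D.4 Proof of Corollary 4.2

Let $\Sigma_z=\operatorname{tr}\operatorname{Cov}_{\pi_z}(\theta)$. Integration by parts under $\pi_z$ gives
$$\mathbb E[(\theta-\mathbb E\theta)^\top\nabla U]=d,\qquad\mathbb E\|\nabla U\|^2=\mathbb E\operatorname{tr}\nabla^2U\le d+\tfrac14\operatorname{tr}G.$$
By Chebyshev's inequality, the last quantity is at most $nd$ with probability at least $3/4$. In that case Cauchy–Schwarz gives $\Sigma_z\ge d/n$.

Suppose $m$ steps are effective with probability at least $1/2$. With probability at least $1/4$, they are effective and $\Sigma_z\ge d/n$. Fix such a $z$. Take $t,t'$ independent and uniform on $\{1,\dots,m\}$, and put $Y=\|\theta_t-\theta_{t'}\|^2$. Then
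$$\mathbb EY=2\Sigma_z-2\,\mathbb E\Big\|\frac1m\sum_{l=1}^m\theta_l-\mathbb E_{\pi_z}\theta\Big\|^2\ge\Sigma_z.$$
By (F5), $\mathbb EY^2\le C\Sigma_z^2$. The Paley–Zygmund inequality gives $\mathbb P(Y\ge d/(2n))\ge c$.

The kernel that runs $P_z$ for $|t-t'|$ steps is exact and uses the same summary and labels. It makes at most $m\,\mathbb EN$ expected reads. We have just shown that its expected Jump is at least an absolute constant, so Theorem 4.1 applies to it. ∎

## E Application to Logistic Regression

*Proof of Corollary 4.3.* For large $d$, both (2) and the size conditions of Theorem 3.2 hold. Corollary 4.2 gives the lower bound. For the upper bound we verify (A1)–(A3). The first is immediate.

Apply Lemma D.1 with $B=\emptyset$. Its event has probability at least $1-n^{-2}$. On this event, $U$ is larger on the boundary of $\mathbb B$ than at its centre. By convexity the mode lies inside, and so has norm $O(\sqrt{d/n})$.

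Let $\widehat\theta$ be the mode rounded to accuracy $n^{-p-2}$. Then $\max_i|x_i^\top\widehat\theta|\le1$, so the eigenvalues of both $G$ and $\nabla^2U(\widehat\theta)$ lie in $[cn,Cn]$. Let $\widetilde G$ and $H$ be symmetric roundings of these two matrices, with operator norm error at most $n^{-p-2}$. Put $\widetilde\Gamma=H^{-1/2}\widetilde GH^{-1/2}$.

Now (A2) holds with an absolute constant $A$. We have $\|\nabla U(\widehat\theta)\|\le Cn^{-p-1}$, and $\|\theta-\widehat\theta\|\le1$ on the ball of Section 3.1. Hence $|\omega|\le\epsilon$ there. Also $\widetilde\Gamma\succeq0$ and $\|\widetilde\Gamma-\Gamma\|\le Cn^{-p-3}$, so (A3) holds. The triple $(\widehat\theta,H,\widetilde G)$ takes $O(d^2\log n)$ bits, and no labels are needed.

One further bit flags the exceptional datasets. On these we read everything and sample exactly, which adds at most $1/n$ expected reads. Both parts of Theorem 3.2 therefore apply. Two independent exact draws are effective, so part (a) gives the upper bound. ∎
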